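\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\bt}{\boldsymbol{\beta}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}

\title{A Short Proof of Support Recovery by\\
Tuning Free Orthogonal Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuning free orthogonal matching pursuit (TF-OMP), due to Kallummil and Kalyani, selects the OMP iteration with the smallest ratio of successive residual norms. Their main theorem states that TF-OMP finds the true support in bounded noise at high signal to noise ratio (SNR), under the exact recovery condition, mutual incoherence or a restricted isometry condition. We give a short proof that uses no earlier result on OMP and no probability. It covers every noise direction, with an explicit SNR threshold, and it relaxes the isometry condition to $\delta_{k_0+1}<1/\sqrt{k_0+1}$, where $k_0$ is the sparsity. Our threshold depends on the direction of the noise. The original proof asserts a threshold common to all directions. We show that this assertion is false for every matrix signal pair in the theorem, as soon as TF-OMP may select more than $k_0$ indices. High SNR consistency follows in two lines for any noise with a density.
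\end{abstract}

\section{Introduction}
Let $\y=\X\bt+\w$ be a linear regression model with a known design matrix $\X\in\mathbb{R}^{n\times p}$ whose columns have unit $l_2$ norm. The unknown vector $\bt$ has support $\I$ of size $k_0\geq1$, and the task is to find $\I$. For bounded noise $\|\w\|_2\leq\epsilon_2$, the signal to noise ratio is
\begin{equation}
SNR_b=\|\X\bt\|_2^2/\epsilon_2^2 .
\end{equation}
For random noise, an estimate $\hat{\I}$ is judged by the error probability $PE=\mathbb{P}(\hat{\I}\neq\I)$. Orthogonal matching pursuit (OMP) builds $\hat{\I}$ one index at a time, and its usual stopping rules need $k_0$ or the noise level.

\subsection{Tuning free OMP and its existing analyses.}
Kallummil and Kalyani \cite{tf} introduced TF-OMP, which needs neither quantity. Their Theorem 1 says that TF-OMP, run for $k_{max}>k_0$ iterations, recovers $\I$ in bounded noise once $SNR_b$ is high enough. The hypothesis is any one of the exact recovery condition (ERC), the mutual incoherence condition (MIC) and the restricted isometry bound $\delta_{k_0+1}\leq1/(\sqrt{k_0}+1)$. The proof imports guarantees for noisy OMP from \cite{cai,wu}. It bounds the residual ratios before iteration $k_0$ through eigenvalues and the dynamic range of $\bt$. It bounds the later ratios by a constant which is taken to be positive, but is in fact zero (see Remark \ref{rem:gap}).

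The same authors later controlled these last ratios for Gaussian noise, using quantiles of Beta distributions \cite{igp,rrt}. The bounded noise statement reappears in \cite{igp}, with a constant obtained from that Gaussian analysis. The simplest valid analysis that we know of is the one in \cite{rrm}, where the rule is called residual ratio minimization. It proves high SNR consistency in Gaussian noise when $\delta_{k_0+1}<1/\sqrt{k_0+1}$. It has three ingredients: a cited guarantee for noisy OMP, the dynamic range estimate and the Beta bound.

\subsection{Contribution of this article.}
We prove the recovery theorem without these three ingredients. One positive number, the smallest margin by which noiseless OMP prefers a correct column, shows that the first $k_0$ iterations are correct. The residual norms then lie in two intervals, one at the scale of the signal and one at the scale of the noise. The smallest ratio is the one that passes from the first interval to the second. Positivity of the margin is also proved here, with a single inequality serving both MIC and the isometry condition. Sections IV-A and IV-B contain the entire proof.

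The words ``high enough'' have two readings, and only one of them is true in general.
\begin{itemize}
\item \emph{Every noise direction has a finite SNR threshold.} This is our Theorem \ref{thm:main}. It holds under each of the three hypotheses of \cite{tf}, and it implies the consistency theorems of \cite{tf,rrm} for this rule.
\item \emph{One threshold serves all directions.} This is asserted at the end of the proof in \cite{tf}. It is true when $k_{max}=k_0+1$ (Remark \ref{rem:uniform}) and false for every larger feasible $k_{max}$ (Theorem \ref{thm:false}).
\end{itemize}

Several ideas are borrowed. The division into $k<k_0$, $k=k_0$ and $k>k_0$, and the observation that the last group of ratios is unaffected by the scale of the noise, come from \cite{tf,igp}. Comparing a selection margin with the noise is the method of \cite{cai,wen}. The conclusion of Lemma \ref{lem:sel} is known, as explained in Section II-B. To our knowledge, the new parts are the proof of that lemma in the isometry case, the deterministic bounds (\ref{eq:high})--(\ref{eq:low}) as a replacement for the dynamic range and Beta estimates, and Theorem \ref{thm:false}.

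\subsection{Notations used.}
We write $[p]=\{1,\dots,p\}$ and $\J^C=[p]\setminus\J$. The $j$th column of $\X$ is $\X_j$. A subscript $\J$ keeps the columns of a matrix, or the entries of a vector, with indices in $\J$. The orthogonal projection onto the column space $col(\X_\J)$ is $\Pj_\J$, with $\Pj_\emptyset=\mathbf{0}$. For $\X_\J$ of full column rank, $\X_\J^\dagger=(\X_\J^T\X_\J)^{-1}\X_\J^T$. The identity matrix is $\Id$.

\subsection{Organization of this article.}
Sections II and III recall OMP and TF-OMP. Section IV proves the recovery theorem and deduces high SNR consistency. Section V rules out a threshold common to all noise directions.

\section{OMP: Prior Art}
OMP starts from $\J^0=\emptyset$ and $\vr^{(0)}=\y$. Iteration $k$ picks an index $j_k$ that maximizes $|\X_j^T\vr^{(k-1)}|$, with ties broken arbitrarily, and sets
\begin{equation}
\J^k=\J^{k-1}\cup\{j_k\},\qquad \vr^{(k)}=(\Id-\Pj_{\J^k})\y .
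\end{equation}

\subsection{Qualifiers for the design matrix.}
The mutual coherence is $\mu=\max_{i\neq j}|\X_i^T\X_j|$. The restricted isometry constant $\delta_k$ is the least $\delta$ such that $\big|\|\X\vb\|_2^2-\|\vb\|_2^2\big|\leq\delta\|\vb\|_2^2$ for all $k$-sparse $\vb$. Equivalently, it is the largest spectral norm of $\X_\T^T\X_\T-\Id$ over $|\T|\leq k$.

{\bf Definition 1:-} The three conditions on $(\X,\bt)$ are as follows.
\begin{itemize}
\item ERC: $\X_\I$ has full column rank and
$erc(\X,\I)=\max_{j\notin\I}\|\X_\I^\dagger\X_j\|_1<1$.
\item MIC: $\mu<1/(2k_0-1)$.\footnote{The inequality is strict, as in Section II-A of \cite{tf}. The weak inequality printed in Lemma 2 there would allow two equal columns when $k_0=1$.}
\item RIP: $\delta_{k_0+1}<1/\sqrt{k_0+1}$.
\end{itemize}
Since $\sqrt{k_0}+1>\sqrt{k_0+1}$, the hypothesis $\delta_{k_0+1}\leq1/(\sqrt{k_0}+1)$ of \cite{tf} implies RIP, also in the case of equality.

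\subsection{Correct selection without noise.}
Each condition is known to make noiseless OMP choose indices from $\I$. For ERC and MIC this is due to Tropp \cite{tropp}, and our estimates in these two cases are the standard ones (see also \cite{fr}). For RIP it is Lemma II.2 of Mo \cite{mo}, who uses a polarization identity with the parameter $(\sqrt{k_0+1}-1)/\sqrt{k_0}$. We instead compare $\X^T\X\vb$ with $\vb$, as Davenport and Wakin \cite{dw} did under a stronger isometry condition, and reach Mo's constant by the Cauchy--Schwarz inequality. None of these results is assumed below.

\section{Tuning Free Orthogonal Matching Pursuit}
TF-OMP is given in Table \ref{tab:tf}. It uses the residual ratio
\begin{equation}
t(k)=\|\vr^{(k)}\|_2/\|\vr^{(k-1)}\|_2 .
\end{equation}
Using the square of this ratio gives the same algorithm.

\begin{table}[ht]
\centering
\begin{tabular}{|l|}
\hline
{\bf Input:-} $\y$ and $\X$.\\
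{\bf Step 1:-} Compute $\J^k$ and $\vr^{(k)}$ by OMP for $k\leq k_{max}$.\\
{\bf Step 2:-} Let $k^*$ minimize $t(k)$ over $1\leq k<k_{max}$.\\
{\bf Output:-} $\hat{\I}=\J^{k^*}$.\\
\hline
\end{tabular}
\caption{The support estimate of TF-OMP \cite{tf}.}
\label{tab:tf}
\end{table}

The following requirement is part of the definition of TF-OMP in \cite[Section III and Remark 3]{tf}, and we keep it.

{\bf (R):-} For every $k\leq k_{max}$, the residual $\vr^{(k)}$ is nonzero and $\X_{\J^k}$ has full column rank.

A run that would violate (R) is cut short, which lowers $k_{max}$. Clearly (R) forces $k_{max}\leq\min(rank(\X),n-1)$, and we call such values of $k_{max}$ \emph{feasible}.

\begin{remark}\label{rem:generic}
For a feasible $k_{max}$, (R) holds for almost every $\y$. It suffices that $\y$ avoid the kernels of $\X^T(\Id-\Pj_\J)$ with $|\J|<k_{max}$ and the spaces $col(\X_\J)$ with $|\J|=k_{max}$. These are finitely many proper subspaces. Outside them the residuals are nonzero, and each chosen column has nonzero correlation with the current residual, so it is independent of the earlier columns.
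\end{remark}

\section{Analysis of TF-OMP}
For $\w\neq\mathbf{0}$, let $\gamma(\w)$ be the smallest \emph{nonzero} number among
\begin{equation}\label{eq:gamma}
\frac{\|(\Id-\Pj_\J)\w\|_2}{\|\w\|_2},\qquad \J\subseteq[p],\quad |\J|<k_{max}.
\end{equation}
This list is finite and contains $1$, given by $\J=\emptyset$. Hence $0<\gamma(\w)\leq1$. Moreover, $\gamma(\w)$ depends on $\w$ only through its direction.

\begin{thm}\label{thm:main}
Let $(\X,\bt)$ satisfy ERC, MIC or RIP. There is a number $g>0$, depending only on $(\X,\bt)$, such that TF-OMP with $k_{max}>k_0$ returns $\I$ whenever
\begin{equation}\label{eq:cond}
0<\|\w\|_2<\frac{g\,\theta(\w)}{2},\quad
\theta(\w)=\min\Big\{\frac{g}{3\|\X\bt\|_2},\gamma(\w)\Big\}.
\end{equation}
In particular, for every noise direction, recovery holds once $SNR_b$ exceeds the finite number $\big(2\|\X\bt\|_2/(g\,\theta(\w))\big)^2$.
\end{thm}

\emph{Proof:-} We first treat one noiseless selection, and then follow the noisy run.

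\subsection{A correct column has the largest correlation.}
\begin{lemma}\label{lem:sel}
Assume ERC, MIC or RIP. Let $\vb\neq\mathbf{0}$ be supported in $\I$ and put $\vc=\X^T\X\vb$. Then $|c_j|<\|\vc_\I\|_\infty$ for all $j\notin\I$.
\end{lemma}

\begin{proof}
Under ERC, $\vc_\I=\X_\I^T\X_\I\vb_\I$ is nonzero and
\begin{equation}\label{eq:erc}
|c_j|=|(\X_\I^\dagger\X_j)^T\vc_\I|\leq erc(\X,\I)\,\|\vc_\I\|_\infty<\|\vc_\I\|_\infty .
\end{equation}
In the other two cases, suppose that $|c_j|\geq\|\vc_\I\|_\infty$ for some $j\notin\I$. Put $\ve=\vc-\vb=(\X^T\X-\Id)\vb$. Then $e_j=c_j$, so
\begin{equation}\label{eq:key}
|b_i|\leq|e_i|+|c_i|\leq|e_i|+|e_j|\qquad\text{for all } i\in\I .
\end{equation}
The matrix $\X^T\X-\Id$ has zero diagonal and entries of size at most $\mu$. Hence (\ref{eq:key}) gives
\[
\|\vb\|_\infty\leq(k_0-1)\mu\|\vb\|_\infty+k_0\mu\|\vb\|_\infty ,
\]
which contradicts MIC. With $\T=\I\cup\{j\}$ we have $\ve_\T=(\X_\T^T\X_\T-\Id)\vb_\T$. Hence (\ref{eq:key}) and the Cauchy--Schwarz inequality give
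\begin{align*}
\|\vb\|_2&\leq\|\ve_\I\|_2+\sqrt{k_0}\,|e_j|\\
&\leq\sqrt{k_0+1}\,\|\ve_\T\|_2\leq\sqrt{k_0+1}\,\delta_{k_0+1}\|\vb\|_2 ,
\end{align*}
which contradicts RIP.
\end{proof}

\subsection{Sufficient condition for recovery using TF-OMP.}
For $\J\subsetneq\I$ let $\vs_\J=(\Id-\Pj_\J)\X\bt$. Then $\vs_\J=\X\vb$ for a vector $\vb$ that is supported in $\I$ and agrees with $\bt$ on $\I\setminus\J$. Thus $\vb\neq\mathbf{0}$, and Lemma \ref{lem:sel} shows that
\begin{equation}\label{eq:g}
g=\min_{\J\subsetneq\I}\Big(\|\X_\I^T\vs_\J\|_\infty-\|\X_{\I^C}^T\vs_\J\|_\infty\Big)>0 .
\end{equation}
The columns have unit norm, so $\|\vs_\J\|_2\geq g$. In particular $\|\X\bt\|_2=\|\vs_\emptyset\|_2\geq g$. Now assume (\ref{eq:cond}), which implies $\|\w\|_2<g/2$.

{\bf The first $k_0$ iterations are correct.} If $\J^k\subsetneq\I$, then
\begin{equation}\label{eq:close}
\|\vr^{(k)}-\vs_{\J^k}\|_2=\|(\Id-\Pj_{\J^k})\w\|_2<g/2 .
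\end{equation}
Replacing $\vs_{\J^k}$ by $\vr^{(k)}$ therefore moves each correlation by less than $g/2$. By (\ref{eq:g}), $\|\X_\I^T\vr^{(k)}\|_\infty>\|\X_{\I^C}^T\vr^{(k)}\|_\infty$, so the next index lies in $\I$. It is a new index, because its correlation with $\vr^{(k)}$ is nonzero. By induction, $\J^{k_0}=\I$.

{\bf The residual norms lie in two intervals.} For $0\leq k<k_0$, (\ref{eq:close}) and $\|\vr^{(k)}\|_2\leq\|\y\|_2<\|\X\bt\|_2+g/2$ give
\begin{equation}\label{eq:high}
g/2<\|\vr^{(k)}\|_2<3\|\X\bt\|_2/2 .
\end{equation}
For $k_0\leq k<k_{max}$ we have $\J^k\supseteq\I$, so $\vr^{(k)}=(\Id-\Pj_{\J^k})\w$. This vector is nonzero by (R). Hence
\begin{equation}\label{eq:low}
\gamma(\w)\|\w\|_2\leq\|\vr^{(k)}\|_2\leq\|\w\|_2 .
\end{equation}

{\bf The smallest ratio is $t(k_0)$.} For any other $k<k_{max}$, the numerator and denominator of $t(k)$ lie in the same interval, so $t(k)\geq\theta(\w)$. On the other hand,
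\[
t(k_0)\leq\frac{\|\w\|_2}{g/2}<\theta(\w).
\]
Therefore $k^*=k_0$ and $\hat{\I}=\I$. This proves Theorem \ref{thm:main}. \hfill$\blacksquare$

\begin{remark}\label{rem:uniform}
If $k_{max}=k_0+1$, no ratio beyond $t(k_0)$ competes, and the lower bound in (\ref{eq:low}) is not needed. The condition $\|\w\|_2<g^2/(6\|\X\bt\|_2)$ then suffices, whatever the direction of $\w$.
\end{remark}

\begin{remark}
The equality $\J^{k_0}=\I$ and the bounds (\ref{eq:high}) use only $\|\w\|_2<g/2$. If in addition $\w\in col(\X_\I)$, for instance if $\w=\mathbf{0}$, the residual first vanishes at iteration $k_0$, with support exactly $\I$. Such a run cannot satisfy (R) with $k_{max}>k_0$, so nothing is lost by taking $\w\neq\mathbf{0}$ in Theorem \ref{thm:main}.
\end{remark}

\begin{remark}
The margin can be bounded by familiar quantities. Let $\lambda_{min}$ be the least eigenvalue of $\X_\I^T\X_\I$, let $\beta_{min}=\min_{i\in\I}|\beta_i|$, and let $m=|\I\setminus\J|$. The vector $\X_\I^T\vs_\J=\X_\I^T\X_\I\vb_\I$ has at most $m$ nonzero entries, and its $l_2$ norm is at least $\lambda_{min}\sqrt{m}\,\beta_{min}$. Under ERC, (\ref{eq:erc}) then gives
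\[
g\geq(1-erc(\X,\I))\,\lambda_{min}\,\beta_{min}.
\]
Thus $g/2$ is at least the noise level $\epsilon^a$ that \cite{tf} takes from \cite{cai}. We have not optimized $\theta(\w)$. The longer analyses in \cite{tf,rrm} can give better numerical bounds for $k<k_0$, and \cite{rrm} also gives Gaussian guarantees at finite SNR that we do not reproduce.
\end{remark}

\subsection{High SNR consistency of TF-OMP.}
\begin{thm}\label{thm:hsc}
Let $(\X,\bt)$ satisfy ERC, MIC or RIP, and let $k_{max}>k_0$ be feasible. Let $\w=\sigma\z$, where $\z$ is a random vector with a fixed density on $\mathbb{R}^n$. Then TF-OMP has $PE\to0$ as $\sigma\downarrow0$.
\end{thm}

\begin{proof}
For each $\sigma>0$, (R) holds almost surely by Remark \ref{rem:generic}, and $\theta(\sigma\z)=\theta(\z)$. Theorem \ref{thm:main} gives
\[
PE\leq\mathbb{P}\big(g\,\theta(\z)/(2\|\z\|_2)\leq\sigma\big).
\]
This tends to zero, since $g\,\theta(\z)/(2\|\z\|_2)$ is almost surely positive and does not depend on $\sigma$.
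\end{proof}

For standard Gaussian $\z$, the ERC case is Theorem 2 of \cite{tf} and the RIP case is Theorem 1 of \cite{rrm}. The latter also lets $k=k_{max}$ compete, which only requires allowing $|\J|=k_{max}$ in (\ref{eq:gamma}).

\section{No Threshold Serves All Noise Directions}
Outside the case of Remark \ref{rem:uniform}, the dependence on direction in Theorem \ref{thm:main} cannot be removed.

\begin{thm}\label{thm:false}
Let $(\X,\bt)$ satisfy ERC, MIC or RIP, and let $k_{max}\geq k_0+2$ be feasible. For every $\epsilon_2>0$, the ball $\|\w\|_2\leq\epsilon_2$ contains a set of positive volume on which (R) holds and TF-OMP does not return $\I$.
\end{thm}

\begin{proof}
Put $\vu_l=(\Id-\Pj_\I)\X_l$ for $l\in[p]$, and choose $j$ to maximize $\|\vu_j\|_2$. Since $rank(\X)>k_0$, we have $\vu_j\neq\mathbf{0}$. Take
\[
\w=\tau\X_j+\tau^3\z,\qquad\|\z\|_2\leq1 .
\]
Each statement below holds for all sufficiently small $\tau>0$, uniformly in $\z$.

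We have $\|\w\|_2<\min(\epsilon_2,g/2)$. Hence $\J^{k_0}=\I$, the bounds (\ref{eq:high}) hold, and $\|\vr^{(k_0)}-\tau\vu_j\|_2\leq\tau^3$. It follows that $\|\vr^{(k_0)}\|_2\geq\tau\|\vu_j\|_2/2$ and
\[
|\X_l^T\vr^{(k_0)}-\tau\,\vu_l^T\vu_j|\leq\tau^3\qquad\text{for all } l .
\]
By the Cauchy--Schwarz inequality and the choice of $j$, we have $|\vu_l^T\vu_j|<\|\vu_j\|_2^2$ unless $\vu_l=\pm\vu_j$. So iteration $k_0+1$ picks an index $l$ with $\vu_l=\pm\vu_j$. Then $\X_j\in col(\X_{\J^{k_0+1}})$, and thus $\|\vr^{(k_0+1)}\|_2\leq\tau^3$. Using (\ref{eq:high}) in the last step,
\[
t(k_0+1)\leq\frac{2\tau^2}{\|\vu_j\|_2}<\frac{\tau\|\vu_j\|_2}{3\|\X\bt\|_2}\leq t(k_0).
\]
As $k_0+1<k_{max}$, this forces $k^*\neq k_0$. For a fixed small $\tau$ these vectors $\w$ fill a ball, and (R) holds almost everywhere in it by Remark \ref{rem:generic}. At those points $|\hat{\I}|=k^*\neq k_0$.
\end{proof}

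\begin{remark}\label{rem:gap}
Section IV-B of \cite{tf} bounds $t(k)$ for $k>k_0$ from below by minimizing
\[
\|(\Id-\Pj_{\J^k})\z\|_2\,/\,\|(\Id-\Pj_{\J^{k-1}})\z\|_2
\]
over unit vectors $\z$. This ratio is zero at $\z=\X_{j_k}$. Requirement (R) removes that vector but not the generic vectors near it, so the infimum is still zero. The number $\gamma(\w)$ is positive because it minimizes over finitely many index sets with $\w$ held fixed.
\end{remark}

\begin{remark}
Changing the algorithm does not remove the obstruction. Suppose that $\X$ satisfies MIC for sparsity $k_0+1$, and let $j\notin\I$. Then $\y=\X\bt+\tau\X_j$ is an observation of $\bt$ with noise of norm $\tau$. It is also a noiseless observation of a vector with support $\I\cup\{j\}$. No rule that sees only $(\X,\y)$ is right in both cases. This is the reasoning behind Bakushinskii's veto on parameter choice rules that ignore the noise level \cite{bak}.
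\end{remark}

\section{Conclusion and Future Research}
Support recovery by TF-OMP follows from a positive selection margin and the two intervals (\ref{eq:high}) and (\ref{eq:low}). The argument is the same under ERC, MIC and RIP, and it needs no distributional calculation. The SNR threshold is finite for each noise direction, and for $k_{max}\geq k_0+2$ it is unbounded over directions. It would be natural to try the same argument on TF-GARD, the robust regression algorithm for which \cite{tf} conjectures a similar guarantee.

\end{document}
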